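\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\md}{\mathrm{d}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\E}{\mathbbm{E}}
\newcommand{\PP}{\mathbbm{P}}
\newcommand{\SU}{SU}

\begin{document}

\title{Every universal gate set generates unitary designs of exponential order at a constant rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study parallel random circuits on a chain of $k$ sites whose gates are drawn from an arbitrary universal measure. Ohliger, Nesme, and Eisert obtained $\varepsilon$-approximate unitary $2$-designs, in the superoperator $2\to2$-norm, from such circuits at depth $O(k\log k\log(1/\varepsilon))$. We show that depth $O((1+k^{-1}\log t)\log(1/\varepsilon))$ gives an $\varepsilon$-approximate $t$-design in the same norm, for every $t$. For all orders up to any fixed power of the Hilbert space dimension, the depth is therefore independent of both $k$ and $t$, and it is optimal up to a constant. The gates need not have algebraic entries, be closed under inversion, or include the identity. A rate independent of $t$ was previously known only for gate sets with a spectral gap on two sites, a property which is conjectural in general. The main step of the proof shows that a slow mode of the two-site walk cannot stay localized in a chain, so that its small energy is paid on every bond. As an application, circuit complexity grows linearly for exponentially long times with any universal gate set.
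\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Random unitaries are a basic resource for state tomography, for the benchmarking of quantum devices, and for models of chaotic many-body dynamics. Sampling from the Haar measure takes exponentially many gates, so one uses unitary $t$-designs instead, which reproduce its first $t$ moments. The simplest way to generate them is to apply random gates to neighboring sites. In an experiment, however, the available gates are dictated by the hardware. It is thus desirable to have convergence guarantees which ask nothing of the gates except universality.

Such a guarantee was given by Ohliger, Nesme, and Eisert \cite{ONE}, building on work of Harrow and Low \cite{HL}. Theorem 4 of Ref.~\cite{ONE} states that a parallel random circuit on $k$ sites, with gates from any universal measure, is an $\varepsilon$-approximate $2$-design after $O(k\log k\log(1/\varepsilon))$ steps. The error is measured in the $2\to2$-norm, so this is a statement about the spectral gap of the moment operator. It is the basis of a tomography scheme which uses a single observable.

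For Haar-distributed gates, the gap is now completely understood. After a series of improvements \cite{BHH,Haferkamp,Chen}, Baer and Haah proved a lower bound for qubits which is independent of $k$ and $t$ \cite{BH}, and Dong and Fan gave the exact value for every local dimension \cite{DF}. In a different notion of approximation, the relative error, designs of fixed order form in logarithmic depth \cite{SHH,LL,Unstructured}.

Other gates have been treated by comparison with Haar gates \cite{BHH,OSH,Yada}. The sharpest comparison is due to Yada, Suzuki, Mitsuhashi, and Yoshioka \cite{Yada}. It bounds the gap of the circuit from below by the gap of the Haar circuit times the gap of the gate measure on two sites. The latter is known to be independent of $t$ for gates with algebraic entries \cite{BG,BdS}. Whether this holds for all universal gate sets is the spectral gap conjecture, which is open even for almost every pair of elements of $\SU(2)$ \cite{Varju,PS}. In general one has to use Varj\'u's bound \cite{Varju}. The resulting depth is $O((\log t)^{A}\log(1/\varepsilon))$ with an exponent $A>1$. For exponentially large $t$, the regime which governs the long-time growth of complexity, this is again superlinear in $k$.

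In this work we remove this loss without resolving the conjecture. For the circuit of Ref.~\cite{ONE} and every universal measure, we show that
\begin{equation}
\label{eq:intro}
n=O\Bigl(\Bigl(1+\frac{\log t}{k}\Bigr)\log\frac1\varepsilon\Bigr)
\end{equation}
steps give an $\varepsilon$-approximate $t$-design (Theorem~\ref{thm:main}). If $d$ is the dimension of the Hilbert space and $a$ is fixed, then every universal gate set converges as fast as Haar gates, up to a constant, for all $t\le d^a$. To our knowledge, no such bound was available for general gate sets in any range of $t$ growing with $k$.

The reason is a many-body effect. The two-site walk may have slow modes in large representations, but we show that these are far from invariant under the unitaries of either site. In a chain, the boundary between an invariant region and an excited region therefore has a constant energy cost. A vector of small energy must then be either nearly invariant, or excited everywhere. In the second case it pays the two-site gap $k-1$ times. This gains a factor of $k$ over the comparison of Ref.~\cite{Yada}. The mechanism is related to the biased motion of operator fronts in Haar circuits \cite{NVH,KRPS}.

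We proceed in the following order. Section~\ref{sec:designs} fixes notation and states the result on Haar gates which we use. Section~\ref{sec:two} contains two estimates for random walks on two sites, and Section~\ref{sec:amp} shows how the chain amplifies the two-site gap. The main theorem is proved in Section~\ref{sec:main}. In Section~\ref{sec:app} we discuss brickwork circuits, tomography, and complexity growth, and we conclude in Section~\ref{sec:conc}.

\section{Unitary designs and spectral gaps}
\label{sec:designs}

\subsection{Moment operators}

We consider $k\ge2$ sites of local dimension $q\ge2$, so that $\mathcal H=\mathbbm C^d$ with $d=q^k$. Bond $j$, for $1\le j\le k-1$, consists of the sites $j$ and $j+1$. We write $\|\cdot\|$ for the norm of a vector and for the operator norm, and $\|\cdot\|_2$ for the Frobenius norm. Constants may depend on $q$. They depend on nothing else unless we say so.

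The group $\SU(d)$ acts unitarily on $\mathcal B(\mathcal H^{\otimes t})$, equipped with the Hilbert--Schmidt product, by $X\mapsto U^{\otimes t}X(U^\dag)^{\otimes t}$. The average of this action over a random unitary $U$ is its moment operator $\mathcal G_t$. For the Haar measure, this is the orthogonal projector $\Pi$ onto the invariant vectors. We use the notions of approximation and of universality of Ref.~\cite{ONE}.

\begin{definition}[Approximate design]
A random unitary is an $\varepsilon$-approximate $t$-design if $\|\mathcal G_t-\Pi\|\le\varepsilon$.
\end{definition}

\begin{definition}[Universal measure]
A probability measure $\nu$ on $\SU(q^2)$ is universal if every nonempty open set has positive weight under some convolution power of $\nu$.
\end{definition}

We will only use that the support of a universal measure generates a dense subgroup.

\subsection{Gaps on two sites}

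Put $D=q^2$, $G=\SU(D)$, and $N=D^2-1$. The Lie algebra $\mathfrak g$ of $G$ carries the Hilbert--Schmidt product, and $\md g$ is the Haar probability measure. Representations are unitary and, except for $L^2$-spaces on $G$, finite-dimensional. For a representation $\pi$ we denote by $\md\pi$ the representation of $\mathfrak g$, and we set $\pi(\mu)=\int\pi(g)\,\md\mu(g)$.

If $\pi$ is irreducible and $X_1,\dots,X_N$ is any orthonormal basis of $\mathfrak g$, then
\begin{equation}
\label{eq:casimir}
-\sum_{a=1}^N\md\pi(X_a)^2=\kappa_\pi\id,\qquad \kappa_\pi=|\lambda|^2+2\langle\lambda,\varrho\rangle .
\end{equation}
Here $\lambda=(\lambda_1\ge\dots\ge\lambda_D)$ is the highest weight, normalized to have sum zero, and $2\varrho=(D-1,D-3,\dots,1-D)$. In particular, $|\lambda|^2\le\kappa_\pi$, and
\begin{equation}
\label{eq:gennorm}
\|\md\pi(X)\|\le\sqrt{\kappa_\pi}\,\|X\|_2\qquad\text{for all }X\in\mathfrak g .
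\end{equation}
Only finitely many irreducible representations have $\kappa_\pi$ below a given bound.

\begin{definition}[Two-site gap]
A probability measure $\mu$ on $G$ is of positive type if $\pi(\mu)\ge0$ for all $\pi$. For such a measure we set
\begin{equation}
\gamma_\mu(L)=\min\{1-\|\pi(\mu)\|:\ \pi\text{ irreducible and nontrivial},\ \kappa_\pi\le L\},
\end{equation}
where the minimum of the empty set is $1$.
\end{definition}

The function $\gamma_\mu$ is nonincreasing. If $\tilde\eta$ is the image of a probability measure $\eta$ under inversion, then $\tilde\eta*\eta$ is of positive type, because $\pi(\tilde\eta*\eta)=\pi(\eta)^\dag\pi(\eta)$. For $\mu$ of positive type, the energy of a vector $v$ is
\begin{equation}
\mathcal E_\mu(v)=\langle v,(\id-\pi(\mu))v\rangle=\frac12\int\|\pi(g)v-v\|^2\,\md\mu(g).
\end{equation}

We denote by $\pi_j$ the representation of $G$ on $\mathcal B(\mathcal H^{\otimes t})$ obtained by placing a gate on bond $j$. Since $\|\md\pi_j(X)\|\le2t\|X\|$, every irreducible component $\pi$ of $\pi_j$ satisfies
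\begin{equation}
\label{eq:Lt}
\kappa_\pi\le4D^2t^2 .
\end{equation}

\subsection{Haar-distributed gates}

Let $P_j=\int\pi_j(g)\,\md g$ be the projector onto the vectors which are invariant on bond $j$. Let $Q_1$ and $Q_2$ be the products of the $P_j$ over odd and over even $j$, respectively. The following is the only result from the literature on random circuits which enters the proof of the main theorem.

\begin{theorem}[Gap for Haar gates \cite{BH,DF}]
\label{thm:haar}
For all $k\ge2$ and $t\ge1$, one has $\|Q_2Q_1-\Pi\|\le\theta$, where $\theta=2q/(q^2+1)<1$.
\end{theorem}

This is contained in Theorem 1.1 of Ref.~\cite{DF}, where the case $q\ge3$ is credited to Barber\`a-Rodr\'iguez et al. We only need some $\theta<1$ independent of $k$ and $t$. For qubits, this was first proved in Theorem 1.3 of Ref.~\cite{BH}.

Any two operators $0\le B_1,B_2\le\id$ satisfy
\begin{equation}
\label{eq:sum}
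\|B_1+B_2\|\le1+\|B_2^{1/2}B_1^{1/2}\| .
\end{equation}
Indeed, $B_1+B_2=S^\dag S$ for $Sv=(B_1^{1/2}v,B_2^{1/2}v)$, and one can bound the diagonal and the off-diagonal part of the block matrix $SS^\dag$ separately. We apply this to $Q_1$ and $Q_2$ on the kernel of $\Pi$. As the projectors within one layer commute, we get
\begin{equation}
\label{eq:haargap}
\sum_{j=1}^{k-1}(\id-P_j)\ge(\id-Q_1)+(\id-Q_2)\ge(1-\theta)(\id-\Pi).
\end{equation}

\section{Random walks on two sites}
\label{sec:two}

\subsection{Slow vectors are excited on both sites}

Let $K$ be one of the subgroups $\SU(q)\otimes\id$ and $\id\otimes\SU(q)$ of $G$. Consider a vector of small energy which is orthogonal to the $G$-invariant vectors. We show that it has little weight on the $K$-invariant vectors. The constants do not depend on the representation, however small the gap in that representation may be.

\begin{theorem}[Weight of single-site invariant vectors]
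\label{thm:site}
There are constants $L_1$ and $C_1$ with the following property. Let $\mu$ be of positive type with $\gamma_\mu(L_1)>0$. Let $\pi$ be a representation of $G$, and let $p$ be the projector onto its $K$-invariant vectors. Then every $w$ orthogonal to the $G$-invariant vectors satisfies
\begin{equation}
\label{eq:site}
\|pw\|^2\le\frac13\|w\|^2+\frac{C_1}{\gamma_\mu(L_1)}\,\mathcal E_\mu(w).
\end{equation}
\end{theorem}

\begin{proof}
All terms are additive over irreducible components, so we may take $\pi$ irreducible and nontrivial, and $\|w\|=1$. Write $\kappa=\kappa_\pi$ and $\gamma=\gamma_\mu(L_1)$. If $\kappa\le L_1$, then $\mathcal E_\mu(w)\ge\gamma$, and (\ref{eq:site}) holds for any $C_1\ge1$. It remains to treat $\kappa>L_1$, where we are free to choose $L_1$ large. We do this in three steps.

First, we bound $p$ by an operator which varies slowly under conjugation. For a unit vector $X\in\mathfrak g$, put $Y(X)=-\md\pi(X)^2/\kappa$. By (\ref{eq:gennorm}) and $\|[X,X']\|_2\le2$, unit vectors $X,X'$ satisfy
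\begin{equation}
\label{eq:Y}
0\le Y(X)\le\id,\qquad \|Y(X)-Y(X')\|\le2\|X-X'\|_2,\qquad \|[Y(X),Y(X')]\|\le\frac8{\sqrt\kappa}.
\end{equation}
Fix a unit vector $X$ in the Lie algebra of $K$ and write $X_g=gXg^{-1}$. For a parameter $\beta>0$, define
\begin{equation}
Z=e^{-\beta Y(X)},\qquad Z_g=\pi(g)Z\pi(g)^\dag=e^{-\beta Y(X_g)}.
\end{equation}
Since $Y(X)p=0$, we have $p\le Z\le\id$. Positive operators satisfy $\|e^{-A}-e^{-B}\|\le\|A-B\|$, so (\ref{eq:Y}) gives
\begin{equation}
\label{eq:lip}
\|Z_g-Z_h\|\le4\beta\|g-h\| .
\end{equation}

Second, we show that the Haar average of $Z_g$ is small. By Schur's lemma it equals $\tau\id$ for a number $\tau\ge0$. Let $g_1,\dots,g_N$ be independent and Haar distributed, so that $\tau^N\id=\E[Z_{g_1}\cdots Z_{g_N}]$. Diagonalize the real symmetric tensor
\begin{equation}
\sum_{a=1}^NX_{g_a}\otimes X_{g_a}=\sum_{b=1}^N\omega_b\,E_b\otimes E_b
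\end{equation}
in an orthonormal basis $(E_b)$ of $\mathfrak g$, and let $\omega\ge0$ be the smallest $\omega_b$. Then (\ref{eq:casimir}) gives
\begin{equation}
\sum_aY(X_{g_a})=\sum_b\omega_bY(E_b)\ge\omega\id .
\end{equation}
The conjugates of $X$ span $\mathfrak g$, because $\mathfrak g$ is simple. The determinant of $(X_{g_1},\dots,X_{g_N})$ is thus a real-analytic function on the connected manifold $G^N$ which does not vanish identically. Hence $\omega>0$ almost surely. Note that the law of $\omega$ does not depend on $\pi$.

For positive operators $A_1,\dots,A_N$, one has the standard Trotter estimate
\begin{equation}
\bigl\|e^{-A_1}\cdots e^{-A_N}-e^{-\sum_aA_a}\bigr\|\le\frac12\sum_{a<b}\|[A_a,A_b]\| .
\end{equation}
Together with (\ref{eq:Y}), it yields
\begin{equation}
\tau^N\le\E\bigl[e^{-\beta\omega}\bigr]+\frac{2N^2\beta^2}{\sqrt\kappa}.
\end{equation}
The first term tends to zero as $\beta\to\infty$, by dominated convergence. We choose first $\beta$ and then $L_1$ so large that $\tau\le1/12$ whenever $\kappa>L_1$.

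Third, we replace the Haar measure by a power of $\mu$. The function $f(g)=\langle w,Z_gw\rangle$ takes values in $[0,1]$ and is $4\beta$-Lipschitz by (\ref{eq:lip}). The set of all functions with these two properties is compact in the uniform norm. By the Peter--Weyl theorem, there is therefore a finite list of linear combinations of matrix coefficients such that every function in this set is within $1/48$ of one of them. The list depends only on $G$ and $\beta$. We enlarge $L_1$ so that all irreducible representations occurring in it have Casimir eigenvalue at most $L_1$.

For each function on the list, the integrals with respect to $\mu^{*l}$ and to the Haar measure then differ by at most $C'(1-\gamma)^l$, for a constant $C'$. This is at most $1/24$ for some integer $l\le C''/\gamma$. Consequently,
\begin{equation}
\label{eq:sixth}
\int\langle w,Z_gw\rangle\,\md\mu^{*l}(g)\le\frac1{12}+\frac2{48}+\frac1{24}=\frac16 .
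\end{equation}
For every $g\in G$ we have
\begin{equation}
\|pw\|\le\|Z^{1/2}w\|=\|Z_g^{1/2}\pi(g)w\|\le\|Z_g^{1/2}w\|+\|\pi(g)w-w\| .
\end{equation}
We square this and integrate with respect to $\mu^{*l}$. Using (\ref{eq:sixth}) and $1-x^l\le l(1-x)$ on $[0,1]$, we obtain
\begin{equation}
\|pw\|^2\le\frac13+4\langle w,(\id-\pi(\mu)^l)w\rangle\le\frac13+4l\,\mathcal E_\mu(w),
\end{equation}
which is (\ref{eq:site}).
\end{proof}

\subsection{Decay of the two-site gap}

We also need to know that $\gamma_\mu(L)$ does not decay too quickly. Varj\'u's theorem gives a lower bound proportional to $(\log L)^{-A}$ with $A=1+2/D$ (Theorem 6 of Ref.~\cite{Varju}). Inserted into the next section, this yields a constant gap for $\log t=O(k^{1/A})$. To reach $\log t=O(k)$ we use the exponent $A=1$, for which we include a proof. The argument is a form of Weyl--van der Corput differencing: multiplying a wave packet by its complex conjugate removes most of its oscillation.

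\begin{theorem}[Logarithmic decay of the two-site gap]
\label{thm:log}
There is a constant $L_0$ such that, for every $\mu$ of positive type and every $L\ge L_0$,
\begin{equation}
\gamma_\mu(L)\ge\frac{\gamma_\mu(L_0)}{\log L}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\pi$ be irreducible with highest weight $\lambda$ and $\kappa=\kappa_\pi$. Let $m\ge3$ be an integer with $\lambda_i-\lambda_{i+1}\ge m$ for some $i$. We first show that
\begin{equation}
\label{eq:halving}
1-\|\pi(\mu)\|\ge\frac12\Bigl(1-\frac2m\Bigr)\gamma_\mu\bigl(C_0m^2\sqrt\kappa\bigr),\qquad C_0=4(|\varrho|+\sqrt2).
\end{equation}

Let $\alpha$ be the $i$-th simple root, so that $|\alpha|^2=2$ and $\langle\lambda,\alpha\rangle=\lambda_i-\lambda_{i+1}$. The weights $\lambda-j\alpha$ with $0\le j<m$ occur in $\pi$. Choose unit vectors $w_j$ of these weights; they are mutually orthogonal. Choose a unit vector $v$ with $\mathcal E_\mu(v)=1-\|\pi(\mu)\|$, and define $F:G\to\mathbbm C^m$ by
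\begin{equation}
F_j(g)=\sqrt{\frac{\dim\pi}{m}}\;\langle\pi(g)w_j,v\rangle .
\end{equation}
Schur orthogonality gives, for all $h\in G$,
\begin{equation}
\label{eq:schur}
\int F(g)F(g)^\dag\,\md g=\frac{\id}{m},\qquad \int\|F(h^{-1}g)-F(g)\|^2\,\md g=\|\pi(h)v-v\|^2 .
\end{equation}

For $x\in\mathbbm C^m$ put $\Phi(x)=xx^\dag/\|x\|$, with $\Phi(0)=0$. This map is insensitive to the phase of $x$, and $\|\Phi(x)\|_2=\|x\|$. If $|\langle x,y\rangle|=z\|x\|\|y\|$ with $0\le z\le1$, then $1-z^2\le2(1-z)$ gives
\begin{equation}
\label{eq:Phi}
\|\Phi(x)-\Phi(y)\|_2^2=(\|x\|-\|y\|)^2+2\|x\|\|y\|(1-z^2)\le2\|x-y\|^2 .
\end{equation}
Hence $\Psi=\Phi\circ F$ is a unit vector in $L^2(G;\mathbbm C^{m\times m})$, and with respect to left translations
\begin{equation}
\label{eq:twice}
\mathcal E_\mu(\Psi)\le2\,\mathcal E_\mu(v).
\end{equation}
Let $\Psi=\sum_\sigma\Psi_\sigma$ be its decomposition into isotypic components. We bound the weight of the trivial component and of the components with large $\kappa_\sigma$.

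The trivial component is the positive matrix $\bar\Psi=\int\Psi\,\md g$. Let $(u_j)$ be an orthonormal eigenbasis of it. By the Cauchy--Schwarz inequality and (\ref{eq:schur}), with integrals taken over the set where $F\ne0$,
\begin{equation}
\label{eq:mean}
\|\bar\Psi\|_2^2=\sum_j\Bigl(\int\frac{|\langle u_j,F\rangle|^2}{\|F\|}\,\md g\Bigr)^2\le\frac1m\sum_j\int\frac{|\langle u_j,F\rangle|^2}{\|F\|^2}\,\md g\le\frac1m .
\end{equation}

Now choose an orthonormal basis $(X_a)$ of $\mathfrak g$ in which each element is either diagonal or has zero diagonal. Set $\vartheta_a=\langle\lambda,x\rangle$ if $X_a=\mathrm i\,\mathrm{diag}(x)$, and $\vartheta_a=0$ otherwise. We apply (\ref{eq:Phi}) to $F(ge^{sX_a})$ and $e^{-\mathrm is\vartheta_a}F(g)$ and use Schur orthogonality again. This gives
\begin{align}
\int\|\Psi(ge^{sX_a})-\Psi(g)\|_2^2\,\md g
&\le\frac2m\sum_j\|(\pi(e^{sX_a})-e^{\mathrm is\vartheta_a})w_j\|^2\nonumber\\
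&\le\frac{2s^2}m\sum_j\|(\md\pi(X_a)-\mathrm i\vartheta_a)w_j\|^2 .\label{eq:right}
\end{align}
For fixed $j$, we sum the last squared norm over $a$. The diagonal basis elements contribute $j^2|\alpha|^2$. By (\ref{eq:casimir}), the others contribute $\kappa-|\lambda-j\alpha|^2$. The total is
\begin{equation}
2\langle\lambda,\varrho\rangle+2j\langle\lambda,\alpha\rangle\le\tfrac12C_0m\sqrt\kappa .
\end{equation}
Right translations preserve the $\sigma$-isotypic component and act on it as a multiple of the dual of $\sigma$, which has the same Casimir eigenvalue. We divide (\ref{eq:right}) by $s^2$, sum over $a$, and let $s\to0$. Fatou's lemma gives
\begin{equation}
\sum_\sigma\kappa_\sigma\|\Psi_\sigma\|^2\le C_0m\sqrt\kappa .
\end{equation}
So the components with $\kappa_\sigma>C_0m^2\sqrt\kappa$ have total weight at most $1/m$. By (\ref{eq:mean}), the remaining nontrivial components have total weight at least $1-2/m$. Therefore $\mathcal E_\mu(\Psi)\ge(1-2/m)\gamma_\mu(C_0m^2\sqrt\kappa)$, and (\ref{eq:twice}) proves (\ref{eq:halving}).

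It remains to iterate. Put $u=\log\kappa$ and $u'=u/2+3\log u$. By (\ref{eq:casimir}), the largest of the differences $\lambda_i-\lambda_{i+1}$ is at least a constant times $\sqrt\kappa$. For large $u$ we may thus take $m=\lceil u\rceil$, and (\ref{eq:halving}) implies
\begin{equation}
\label{eq:rec}
1-\|\pi(\mu)\|\ge\frac12\Bigl(1-\frac2u\Bigr)\gamma_\mu(e^{u'}).
\end{equation}
The decreasing function $b(u)=u^{-1}+u^{-3/2}$ satisfies, for large $u$,
\begin{equation}
\label{eq:b}
\frac12\Bigl(1-\frac2u\Bigr)b(u')=u^{-1}+\sqrt2\,u^{-3/2}-O(u^{-2}\log u)\ge b(u).
\end{equation}
Choose $s_0$ so large that $b(s_0/2)\le1$, and that (\ref{eq:rec}), (\ref{eq:b}), and $u'\le u-1$ hold for all $u>s_0$.

We claim that $\gamma_\mu(e^s)\ge b(s)\gamma_\mu(e^{s_0})$ for all $s\ge s_0/2$. For $s\le s_0$ this follows from monotonicity. Let $s>s_0$ and assume the claim up to $s-1$. Consider a nontrivial irreducible $\pi$ with $u=\log\kappa_\pi\le s$. If $u\le s_0$, then $1-\|\pi(\mu)\|\ge\gamma_\mu(e^{s_0})$. Otherwise $s_0/2\le u'\le s-1$, and (\ref{eq:rec}) and (\ref{eq:b}) give $1-\|\pi(\mu)\|\ge b(u)\gamma_\mu(e^{s_0})$. Both bounds are at least $b(s)\gamma_\mu(e^{s_0})$, so the claim follows by induction. The theorem holds with $L_0=e^{s_0}$.
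\end{proof}

\section{Amplification of the gap along the chain}
\label{sec:amp}

We now come to the central step. Place a measure $\mu_j$ of positive type on each bond, and define
\begin{equation}
\label{eq:H}
h_j=\id-\pi_j(\mu_j),\qquad H=\sum_{j=1}^{k-1}h_j .
\end{equation}
Comparing $H$ term by term with (\ref{eq:haargap}) gives a gap proportional to the two-site gap at order $t$. The true gap is larger by a factor of $k$, until it reaches a level which does not depend on $t$.

\begin{theorem}[Gap amplification]
\label{thm:amp}
Let $\gamma_{\rm low}=\min_j\gamma_{\mu_j}(L_1)$ and $\gamma_{\rm high}=\min_j\gamma_{\mu_j}(4D^2t^2)$ be positive. There is a constant $C_2$, depending only on $q$, such that
\begin{equation}
\id-\Pi\le C_2\Bigl(\frac1{\gamma_{\rm low}}+\frac1{k\,\gamma_{\rm high}}\Bigr)H .
\end{equation}
\end{theorem}

\begin{proof}
Let $p_l$ be the projector onto the vectors which are invariant under $\SU(q)$ acting on site $l$. The $p_l$ commute with each other. For $l\notin\{j,j+1\}$, the projector $p_l$ commutes with $P_j$ and $h_j$. For $l\in\{j,j+1\}$, we have $p_lP_j=P_jp_l=P_j$. Finally, $h_jP_j=P_jh_j=0$.

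Fix a vector $v$ and put $e_j=\langle v,h_jv\rangle$ and $E=\sum_je_j$. We first find one site on which $v$ is nearly invariant, then propagate this property through the chain, and finally use the result for Haar gates.

Choose a bond $i$ with $e_i\le E/(k-1)\le2E/k$. By (\ref{eq:Lt}) we have $h_i\ge\gamma_{\rm high}(\id-P_i)$, and hence
\begin{equation}
\label{eq:seed}
\|(\id-p_i)v\|^2\le\|(\id-P_i)v\|^2\le\frac{2E}{k\,\gamma_{\rm high}} .
\end{equation}
This is the only place where $\gamma_{\rm high}$ is used.

Next, we move to the right of site $i$. Put $R_{i-1}=\id$ and $R_j=p_ip_{i+1}\cdots p_j$ for $j\ge i$, and define
\begin{equation}
x_j=\|R_{j-1}(\id-p_j)v\|^2\quad(i\le j\le k),\qquad y_j=\|R_{j+1}(\id-P_j)v\|^2\quad(i\le j<k).
\end{equation}
Thus $x_j$ is the weight of the event that $j$ is the first excited site from $i$ onward. The number $x_i$ is the left-hand side of (\ref{eq:seed}), and $\sum_{j=i}^kx_j=\|(\id-R_k)v\|^2$.

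For $i\le j<k$, consider $w=R_{j-1}(\id-P_j)v$. The decomposition into mutually orthogonal projectors
\begin{equation}
\id-P_j=(\id-p_j)+p_j(\id-p_{j+1})+p_jp_{j+1}(\id-P_j)
\end{equation}
shows that
\begin{equation}
\|w\|^2=x_j+x_{j+1}+y_j,\qquad\|p_jw\|^2=x_{j+1}+y_j .
\end{equation}
The projector $R_{j-1}(\id-P_j)$ commutes with $h_j\ge0$, so $\langle w,h_jw\rangle\le e_j$. Moreover, $P_jw=0$. We can therefore apply Theorem~\ref{thm:site} to $\pi_j$ and $w$, with $p=p_j$. After rearranging, it reads
\begin{equation}
\label{eq:drift}
x_{j+1}+y_j\le\frac12x_j+\frac{3C_1}{2\gamma_{\rm low}}\,e_j .
\end{equation}
The factor $1/2$ prevents errors from accumulating along the chain. Summing (\ref{eq:drift}) over $j=i,\dots,k-1$ gives
\begin{equation}
\label{eq:rightsum}
\|(\id-p_i\cdots p_k)v\|^2+2\sum_{j\ge i}y_j\le2x_i+\frac{3C_1E}{\gamma_{\rm low}} .
\end{equation}

The mirror image of this argument uses Theorem~\ref{thm:site} for the other subgroup $K$. With $y_j=\|p_j\cdots p_i(\id-P_j)v\|^2$ for $j<i$, it gives
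\begin{equation}
\label{eq:leftsum}
\|(\id-p_1\cdots p_i)v\|^2+2\sum_{j<i}y_j\le2x_i+\frac{3C_1E}{\gamma_{\rm low}} .
\end{equation}
Let $R=p_1\cdots p_k$. Then $\id-R\le(\id-p_1\cdots p_i)+(\id-p_i\cdots p_k)$, and $\|(\id-P_j)Rv\|^2\le y_j$ for every bond $j$. Adding (\ref{eq:rightsum}) and (\ref{eq:leftsum}), we find
\begin{equation}
\label{eq:both}
\|(\id-R)v\|^2+\sum_{j=1}^{k-1}\|(\id-P_j)Rv\|^2\le4x_i+\frac{6C_1E}{\gamma_{\rm low}} .
\end{equation}

Finally, $\Pi\le R$ implies $\|(\id-\Pi)v\|^2=\|(\id-R)v\|^2+\|(\id-\Pi)Rv\|^2$. We apply (\ref{eq:haargap}) to the vector $Rv$ and use (\ref{eq:both}) and (\ref{eq:seed}). The result is
\begin{equation}
(1-\theta)\|(\id-\Pi)v\|^2\le\Bigl(\frac{6C_1}{\gamma_{\rm low}}+\frac8{k\,\gamma_{\rm high}}\Bigr)E,
\end{equation}
which proves the theorem.
\end{proof}

We combine this with Theorem~\ref{thm:log}. Put $L_*=\max(L_0,L_1)$ and $\gamma_*=\min_j\gamma_{\mu_j}(L_*)$. Then $\gamma_{\rm low}\ge\gamma_*$ and $\gamma_{\rm high}\ge\gamma_*/\log\max(L_0,4D^2t^2)$. Hence there is a constant $0<c\le1$, depending only on $q$, such that
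\begin{equation}
\label{eq:Delta}
H\ge\Delta\,(\id-\Pi),\qquad\Delta=\frac{c\,\gamma_*}{1+k^{-1}\log t}\le1 .
\end{equation}
The measures enter this bound only through a fixed finite set of representations of $G$.

\section{Unitary $t$-designs from arbitrary universal gates}
\label{sec:main}

We can now state the main result. The circuit is that of Theorem 4 of Ref.~\cite{ONE}, except that $k$ need not be even.

\begin{theorem}[Parallel random circuits]
\label{thm:main}
Let $\nu$ be a universal measure on $\SU(q^2)$. In each step of the circuit, choose either all odd bonds or all even bonds, with probability $1/2$ each, and apply a gate drawn from $\nu$ to every chosen bond. All choices are independent. There is a constant $C$, depending only on $q$ and $\nu$, such that for all $k\ge2$, $t\ge1$, and $0<\varepsilon\le1/2$, the circuit is an $\varepsilon$-approximate $t$-design after any number of steps
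\begin{equation}
\label{eq:main}
n\ge C\Bigl(1+\frac{\log t}{k}\Bigr)\log\frac1\varepsilon .
\end{equation}
In particular, $C(1+a\log q)\log(1/\varepsilon)$ steps suffice for all $t\le d^a$.
\end{theorem}

\begin{proof}
The moment operator of one step is $T=(M_1+M_2)/2$, where
\begin{equation}
\label{eq:M}
M_1=\prod_{j\ \rm odd}\pi_j(\nu),\qquad M_2=\prod_{j\ \rm even}\pi_j(\nu).
\end{equation}
Each $\pi_j(\nu)$ commutes with $\Pi$ and is the identity on its range. We restrict all operators to the kernel of $\Pi$, where we have to bound $\|T^n\|$.

Since $\nu$ need not be symmetric or give weight to the identity, $\pi(\nu)$ can have norm one in a nontrivial irreducible representation $\pi$. Its spectral radius, however, is smaller than one. Indeed, suppose that $\pi(\nu)v=\zeta v$ with $|\zeta|=1$ and $v\ne0$. Strict convexity of the norm forces $\pi(g)v=\zeta v$ for all $g$ in the support of $\nu$. By universality, the line through $v$ is then $G$-invariant. This is impossible, as $G$ has no nontrivial one-dimensional representation.

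We can thus fix an integer $\ell$, depending only on $q$ and $\nu$, such that $\|\pi(\nu)^\ell\|<1$ for the finitely many nontrivial irreducible $\pi$ with $\kappa_\pi\le L_*$. Put $\eta=\nu^{*\ell}$ and take $\mu_j=\tilde\eta*\eta$ in (\ref{eq:H}). Then $\gamma_*$ is positive and independent of $k$ and $t$, and
\begin{equation}
B_1:=(M_1^\ell)^\dag M_1^\ell=\prod_{j\ \rm odd}(\id-h_j),\qquad B_2:=(M_2^\ell)^\dag M_2^\ell=\prod_{j\ \rm even}(\id-h_j).
\end{equation}
By (\ref{eq:Delta}) and Theorem~\ref{thm:dl} below, $\|B_2^{1/2}B_1^{1/2}\|\le1-\Delta/40$. For a unit vector $v$, we use $x\le(1+x^2)/2$ and (\ref{eq:sum}) to get
\begin{equation}
\|M_1^\ell v\|+\|M_2^\ell v\|\le1+\frac12\langle v,(B_1+B_2)v\rangle\le2-\frac\Delta{80}.
\end{equation}
The operator $T^\ell$ is the average of $2^\ell$ contractions, two of which are $M_1^\ell$ and $M_2^\ell$. Therefore $\|T^\ell\|\le1-2^{-\ell}\Delta/80$, and
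\begin{equation}
\|T^n\|\le\exp\Bigl(-\Bigl\lfloor\frac n\ell\Bigr\rfloor\frac{2^{-\ell}\Delta}{80}\Bigr).
\end{equation}
Inserting the value of $\Delta$ from (\ref{eq:Delta}) proves (\ref{eq:main}).
\end{proof}

For $2\le t\le d^a$, the theorem is optimal up to the constant. To see this, let $w$ be a traceless observable on the first site with $\|w\|_2=1$ in $\mathcal B(\mathcal H)$. With probability $2^{-n}$, the circuit $U$ never touches this site. Hence
\begin{equation}
\langle w\otimes w,\mathcal G_2(w\otimes w)\rangle=\E\bigl[\Tr(wUwU^\dag)^2\bigr]\ge2^{-n},
\end{equation}
whereas the Haar value is $1/(d^2-1)$. Tensoring with normalized identities gives the same two values for every $t\ge2$. For $\varepsilon\ge1/(d^2-1)$, at least $\log_2(1/(2\varepsilon))$ steps are thus necessary.

We still have to prove the estimate which turned the gap of $H$ into a bound on the two layers. It is the detectability lemma \cite{AALV} for positive contractions in place of projectors, and we adapt the proof of Anshu, Arad, and Vidick \cite{AAV}. The extension to non-Haar gates in Ref.~\cite{Yada} loses a power of the two-site gap at order $t$, which we have to avoid.

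\begin{theorem}[Detectability lemma for contractions]
\label{thm:dl}
Let $0\le h_j\le\id$ for $1\le j<k$, with $[h_j,h_l]=0$ for $|j-l|>1$. Suppose that $\sum_jh_j\ge\Delta\id$ with $0\le\Delta\le1$. Let $B_1$ and $B_2$ be the products of the $\id-h_j$ over odd and over even $j$. Then $\|B_2^{1/2}B_1^{1/2}\|\le1-\Delta/40$.
\end{theorem}

\begin{proof}
Put $a_j=\id-(\id-h_j)^{1/2}$, so that $h_j/2\le a_j\le\id$. The vector $\phi=B_2^{1/2}B_1^{1/2}\psi$ arises from $\psi$ by applying the factors $\id-a_j$ one at a time, the odd ones first. Let $\psi_j$ be the vector just before factor $j$ is applied. Put $\delta_j=\|a_j^{1/2}\psi_j\|$ and $\delta_0=\delta_k=0$. Factor $j$ lowers the squared norm by $\langle\psi_j,(2a_j-a_j^2)\psi_j\rangle\ge\delta_j^2$. Hence $\sum_j\delta_j^2\le\|\psi\|^2-\|\phi\|^2$.

Now fix $j$ and follow the quantity $\|a_j^{1/2}\chi\|$ as the current vector $\chi$ moves from $\psi_j$ to $\phi$. It starts at $\delta_j$. A factor which commutes with $a_j$ does not increase it. A factor $l=j\pm1$ changes $\chi$ by $-a_l\psi_l$, which has norm at most $\delta_l$. Thus $\|a_j^{1/2}\phi\|\le\delta_{j-1}+\delta_j+\delta_{j+1}$, and
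\begin{equation}
\frac\Delta2\|\phi\|^2\le\sum_j\|a_j^{1/2}\phi\|^2\le9\sum_j\delta_j^2\le9\bigl(\|\psi\|^2-\|\phi\|^2\bigr).
\end{equation}
It follows that $\|\phi\|\le(1+\Delta/18)^{-1/2}\|\psi\|\le(1-\Delta/40)\|\psi\|$.
\end{proof}

\section{Applications}
\label{sec:app}

\subsection{Brickwork circuits}

In a brickwork circuit, the two layers alternate deterministically. Here our method also shows how the rate depends on the gates.

\begin{theorem}[Brickwork circuits]
\label{thm:brick}
Let $\nu$ be any probability measure on $\SU(q^2)$, and let $M_1,M_2$ be as in (\ref{eq:M}). With the constants $c$ and $L_*$ of (\ref{eq:Delta}), which depend only on $q$,
\begin{equation}
\|M_2M_1-\Pi\|\le1-\frac c{40}\,\frac{\gamma_{\tilde\nu*\nu}(L_*)}{1+k^{-1}\log t}.
\end{equation}
The number $\gamma_{\tilde\nu*\nu}(L_*)$ is positive unless the support of $\nu$ lies in a coset of a proper closed subgroup.
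\end{theorem}

\begin{proof}
Take $\mu_j=\nu*\tilde\nu$ on odd bonds and $\mu_j=\tilde\nu*\nu$ on even bonds. Both measures have the same two-site gaps. On the kernel of $\Pi$, the polar decomposition gives
\begin{equation}
\|M_2M_1\|=\|(M_2^\dag M_2)^{1/2}(M_1M_1^\dag)^{1/2}\| ,
\end{equation}
so the bound follows from (\ref{eq:Delta}) and Theorem~\ref{thm:dl}. If $\gamma_{\tilde\nu*\nu}(L_*)=0$, then $\|\pi(\nu)v\|=\|v\|$ for some $v\ne0$ in a nontrivial irreducible representation. In that case $\pi(g)v$ is constant on the support of $\nu$, which hence lies in a coset of the stabilizer of $v$.
\end{proof}

Varj\'u asked whether finitely many representations control the gap in all others up to a constant \cite{Varju}. Theorem~\ref{thm:brick} is a many-body statement of this kind, valid for all orders $t\le d^a$.

\subsection{Tomography and relative error}

The tomography scheme of Ref.~\cite{ONE} needs a $2$-design whose error is inverse polynomial in $d$. Theorem~\ref{thm:main} provides one at depth $O(k)$ in place of $O(k^2\log k)$. For this fixed order, and for gate sets containing the identity, the same conclusion already follows from Refs.~\cite{BHH,Yada}.

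By Lemma 4 of Ref.~\cite{BHH}, the bound $\|\mathcal G_t-\Pi\|\le\varepsilon d^{-2t}$ implies that $\mathcal G_t-(1-\varepsilon)\Pi$ and $(1+\varepsilon)\Pi-\mathcal G_t$ are completely positive. For every universal measure and all $t\le d^a$, depth $O(kt+\log(1/\varepsilon))$ thus gives a design with relative error $\varepsilon$. This extends the corresponding bound of Ref.~\cite{BH} from Haar gates to all universal gates.

\subsection{Growth of circuit complexity}

Designs of exponential order control the complexity of a random circuit at exponentially late times. We follow the moment and counting argument of Ref.~\cite{BCHKP}; for Haar gates, see Refs.~\cite{Chen,BH,Li}.

\begin{theorem}[Linear growth of complexity]
Let $U$ be the circuit of Theorem~\ref{thm:main} after $n\le d^2$ steps, and let $\mathcal S$ be any finite set of two-site gates. There is a constant $C_3$, depending only on $q$ and $\nu$, such that the following holds with probability at least $1-4\cdot2^{-n/(2C_3)}$. Every product $V$ of gates from $\mathcal S$, placed on arbitrary pairs of sites, with $|\Tr(V^\dag U)|\ge d/2$ contains more than
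\begin{equation}
r=\frac{n}{2C_3\log_2(|\mathcal S|k^2+1)}
\end{equation}
gates.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, there is a $C_3\ge8$ such that $\|\mathcal G_t-\Pi\|\le8^{-t}$ whenever $1\le t\le d^2$ and $n\ge C_3t$. We take $t=\lfloor n/C_3\rfloor\le d^2/8$. If $t=0$, there is nothing to prove.

Fix $V$. The number $|\Tr(V^\dag U)/d|^{2t}$ is the normalized trace of the action of $V^\dag U$ on $\mathcal B(\mathcal H^{\otimes t})$. Its expectation therefore differs from the Haar value by at most $8^{-t}$. By Schur--Weyl duality, the Haar value is $\Tr\,\Pi/d^{2t}\le t!/d^{2t}\le8^{-t}$. Markov's inequality gives
\begin{equation}
\PP\bigl(|\Tr(V^\dag U)|\ge d/2\bigr)\le4^t\cdot2\cdot8^{-t}\le4\cdot2^{-n/C_3}.
\end{equation}
There are at most $(|\mathcal S|k^2+1)^r=2^{n/(2C_3)}$ products of at most $r$ gates, and a union bound completes the proof.
\end{proof}

\section{Conclusion}
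\label{sec:conc}

We have shown that universality alone makes a parallel random circuit converge to a unitary $t$-design at a rate independent of the system size and of the order, for all $t$ up to any fixed power of the Hilbert space dimension. In this range, the arithmetic nature of the gates affects only the constant. Slow modes on two sites, if they exist, have to extend over the whole chain, and this multiplies their energy by the number of sites.

Two questions remain. When $\log t$ is much larger than $k$, our bound on the depth still contains the factor $k^{-1}\log t$. Removing it for a fixed $k$ would prove the spectral gap conjecture for the subgroup of the projective unitary group generated by the local gates. Moreover, we have assumed universality on the full two-site space. For the number-conserving gates which arise in optical lattices, diffusion excludes a constant gap \cite{Hearth}. It would be interesting to know whether a similar amplification makes the rate independent of the order there as well.

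\end{document}
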